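# On minimizing Decision Committees from their truth table

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision committee classifies an example by adding the real-valued votes of the monomials that the example satisfies. Nock and Gascuel showed that finding the smallest committee consistent with a sample is NP-hard. We show that the problem stays hard when nothing is left to learn, that is, when the input is the complete truth table of the target, of length $N=2^n$. Minimizing the number of rules is then NP-complete. Moreover, for every fixed $\varepsilon>0$, it is NP-hard to distinguish tables computed by a decision list with $s$ rules from tables for which every committee needs more than $2^{(\log N)^{1-\varepsilon}}s$ rules. For DNF formulae, in contrast, a greedy algorithm comes within a factor $O(\log N)$ of the optimum. Our reductions are deterministic and run in polynomial time. The results concern committees whose votes and monomial lengths are unrestricted. They extend to decision lists, and the inapproximability extends to weighted forests of decision trees.

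## 1 Introduction

In a decision committee, every rule whose condition holds casts a vote, and the sum of the votes decides the class (Nock and Gascuel [NG95]). With two classes, a committee is a depth-two circuit with one threshold gate above a layer of AND gates. Decision lists (Rivest [Riv87]), DNF formulae and weighted forests can all be written in this form.

The practical aim of [NG95] is a committee small enough to be read. Their Proposition 2 states that finding the smallest one consistent with a sample is NP-hard (see also Nock [Noc02]). Strong inapproximability results are known for neighbouring problems on samples: for decision lists (Hancock *et al.* [HJLT96]) and for sparse solutions of linear systems (Arora *et al.* [ABSS97], Amaldi and Kann [AK98]). In these reductions the sample is a negligible part of a space of large dimension. They leave open whether an algorithm could find a nearly smallest committee if it knew the class of every example and had time to examine every possible rule.

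This is the minimum circuit size problem (Kabanets and Cai [KC00]) for committees. The input is a table of $N=2^n$ bits, so all $3^n$ monomials can be listed in polynomial time. Much less is known in this setting.

- Decision trees can be minimized in polynomial time (Guijarro *et al.* [GLR99]).
- DNF minimization is NP-complete (Masek [Mas79], Allender *et al.* [AHMPS08], Feldman [Fel09]). Greedy set cover approximates it within $O(\log N)$, which is nearly optimal unless NP has quasi-polynomial algorithms (Khot and Saket [KS08]).
- NP-hardness is known for OR-AND-MOD circuits (Hirahara *et al.* [HOS18]) and, under randomized quasi-polynomial reductions, for constant-depth formulae (Ilango [Ila20]).
- For general circuits, NP-hardness under randomized reductions is known when the function has many outputs (Ilango *et al.* [ILO20]) or is partial (Hirahara [Hir22]).

We prove that the problem is NP-complete for committees, and NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$. We know of no earlier NP-hardness result for depth-two threshold circuits given a complete table. Nor do we know an earlier single-output circuit class for which $P\ne NP$ alone excludes every polylogarithmic approximation factor on complete tables. The difficulty in the proof is that votes can cancel: a committee may use a rule that is wrong on many examples, and repair it with other rules.

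Section §2 gives the definitions and results, and proves NP-completeness. Section §3 proves the hardness of approximation. Section §4 discusses consequences and limits.

## 2 Definitions and theoretical results

### 2.1 Notations

There are two classes, $+1$ and $-1$. Logarithms are in base 2. A *committee* is a set of rules $(t_i,v_i)$ together with a default class, where $t_i$ is a possibly empty conjunction of literals and $v_i\in\mathbb R$. An example receives the sign of the sum of the $v_i$ over the rules it satisfies. It receives the default class if this sum is zero.

For a total function $g:\{0,1\}^n\to\{\pm1\}$, let $\mathrm{dc}(g)$ and $\mathrm{dl}(g)$ be the least numbers of rules in a committee and in a decision list computing $g$. Giving geometrically decreasing votes to the rules of a list, as in [NG95, Proposition 1], shows that
$$\mathrm{dc}(g)\le \mathrm{dl}(g).$$

We also use partial functions $f$, given by a table in which some entries are undefined. For these we define two measures.

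- $\mathrm{sp}(f)$ is the least number of monomials of a real multilinear polynomial $P$ with $f(x)P(x)>0$ on the domain of $f$.
- $\mathrm{dl}^+(f)$ is the least length of a decision list that computes $f$ on its domain, has no negated variable, and never uses its default class there.

The same argument gives $\mathrm{sp}(f)\le\mathrm{dl}^+(f)$.

We identify a Boolean vector with its support, and a set $T$ with the monomial $x^T=\prod_{i\in T}x_i$. By Möbius inversion, the coefficient of $x^T$ in $P$ is
$$\sum_{Y\subseteq T}(-1)^{|T\setminus Y|}P(Y).\tag{1}$$

### 2.2 Main results

**Theorem 1** *Given the complete truth table of $g$ and an integer $s$, it is NP-complete to decide whether $\mathrm{dc}(g)\le s$. The same holds for $\mathrm{dl}(g)\le s$.*

**Theorem 2** *Fix $0<\varepsilon<1$. Given the complete truth table of $g$, of length $N$, and an integer $s$, it is NP-hard to distinguish the two cases*
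$$\mathrm{dl}(g)\le s\qquad\text{and}\qquad \mathrm{dc}(g)>2^{(\log N)^{1-\varepsilon}}s .$$

Both statements refer to deterministic polynomial-time many-one reductions.

### 2.3 A complete table is no easier than a partial one

The next proposition removes undefined entries and makes negations useless. Multiplying by a parity to remove undefined entries was done for DNF in [Fel09, AHMPS08]. The two lower-bound steps extend known facts. Parity needs every monomial (Minsky and Papert [MP69]), and the inner product of two $r$-bit vectors needs exactly $2^r$ AND gates under a threshold gate (Basu *et al.* [BBGL08]).

**Proposition 1** *Let $f$ be a partial function of $t$ variables, and put $r=2t+2$. In time $2^{O(t)}$ one can compute the table of a total function $g$ of $6t+4$ variables such that*
$$2^r\,\mathrm{sp}(f)-1\;\le\;\mathrm{dc}(g)\;\le\;\mathrm{dl}(g)\;\le\;2^r\,\mathrm{dl}^+(f)+4^t .$$

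**Proof** For $x\in\{0,1\}^t$ and $z\in\{0,1\}^r$, let
$$F(x,z)=\begin{cases}f(x)(-1)^{|z|}&\text{if $f(x)$ is defined,}\\ +1&\text{otherwise.}\end{cases}$$
Obtain $g$ by replacing each variable $y_i$ of $F$ with a product $a_ib_i$ of two new variables.

*Upper bound.* The list for $g$ starts with at most $4^t$ rules of class $+1$. There is one for each setting of the $2t$ variables encoding $x$ for which $f(x)$ is undefined.

Then take the rules $(x^T,c)$ of an optimal list for $f$, in order. Replace each by the $2^r$ rules $(x^Tz^Z,\,c(-1)^{|Z|})$, by decreasing $|Z|$, and substitute the products $a_ib_i$. When $f(x)$ is defined, the first satisfied rule has the same $T$ as in the list for $f$, and has $Z=z$. Its class is therefore correct.

*Lower bound.* Take a committee for $g$ with $s$ rules. Adding the empty monomial with a very small vote makes the default class unnecessary.

Independently for each $i$, substitute $(a_i,b_i)=(y_i,1)$ or $(1,y_i)$, each with probability $1/2$. The sum of the votes becomes a polynomial $Q$ that has the sign of $F$ everywhere.

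Consider the literals of one rule on the pair $(a_i,b_i)$. If none is negated, their product becomes $1$ or $y_i$. Otherwise it becomes $0$ with probability at least $1/2$, and $1-y_i$ in the remaining case. In both cases the expected number of monomials is at most 1. By independence, this also holds for the whole rule after expansion. So for some substitution, $Q$ has at most $s+1$ monomials.

Write $Q=\sum_Z z^ZQ_Z(x)$. By (1),
$$Q_Z(x)=\sum_{Y\subseteq Z}(-1)^{|Z\setminus Y|}Q(x,Y).$$
When $f(x)$ is defined, every term has the sign $(-1)^{|Z|}f(x)$. Hence each of the $2^r$ polynomials $Q_Z$ has at least $\mathrm{sp}(f)$ monomials, and $s+1\ge2^r\mathrm{sp}(f)$. □

### 2.4 Exact minimization is NP-complete

**Proof of Theorem 1** Both problems are in NP. For committees, guess the monomials and the default class, and find the votes by linear programming.

We reduce from Vertex Cover in graphs of maximum degree 3 (Garey *et al.* [GJS76]). Let $G$ be such a graph, with vertex set $V$ and minimum cover size $\tau$. Colour it greedily with four colours, and put $w=\lceil\log|V|\rceil$. Take one block of $2w$ variables for each colour. Give each vertex $v$ a distinct $w$-subset $K_v$ of the block of its colour.

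Let $\mathcal D$ be the family of sets with fewer than $w$ elements in every block. Define
$$f(Y)=(-1)^{|Y|}\quad(Y\in\mathcal D),\qquad f(K_u\cup K_v)=-1\quad(uv\text{ an edge}),$$
and leave $f$ undefined elsewhere. We claim that
$$\mathrm{sp}(f)=\mathrm{dl}^+(f)=|\mathcal D|+\tau .$$

For the upper bound, first list the rules $(x^{K_v},-1)$ for $v$ in a minimum cover. Then list the rules $(x^T,(-1)^{|T|})$ for $T\in\mathcal D$, by decreasing size.

For the lower bound, let $P$ have the sign of $f$. By (1), every $T\in\mathcal D$ is a monomial of $P$.

Fix an edge $uv$, and suppose that no monomial $T\subseteq K_u\cup K_v$ of $P$ contains $K_u$ or $K_v$. Let $Y$ range over the unions of a proper subset of $K_u$ and a proper subset of $K_v$. For each monomial $T\subseteq K_u\cup K_v$ of $P$, the sum $\sum_{Y\supseteq T}(-1)^{|Y|}$ is a product of two factors equal to $-(-1)^w$, so it equals 1. Therefore
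$$P(K_u\cup K_v)=\sum_Y(-1)^{|Y|}P(Y)>0,$$
which contradicts $f(K_u\cup K_v)=-1$.

Now, for each monomial of $P$ that contains some $K_v$, select one such $v$. These monomials lie outside $\mathcal D$. The only sets $K_{v'}$ inside $K_u\cup K_v$ are $K_u$ and $K_v$, so the selected vertices cover every edge. This proves the claim.

Apply Proposition 1 with $t=8w$. Since $2^r-1>4^t$, we have $\tau\le k$ if and only if $\mathrm{dc}(g)\le2^r(|\mathcal D|+k)+4^t$. The same equivalence holds for $\mathrm{dl}(g)$. □

*Remark:* almost all the rules counted here are those of $\mathcal D$, which do not depend on the edges. This reduction therefore gives no useful gap.

## 3 Hardness of approximation: the reduction

The reduction has two stages. The first turns a formula into a system of linear inequalities. The second writes this system as a partial function of logarithmically many variables. A committee will be able to evade the inequalities that contain a few unknowns of its choice, so the first stage must tolerate such a loss.

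### 3.1 Constructing inequalities

A *system* is a set of inequalities
$$\xi_1u_{i_1}+\xi_2u_{i_2}+\xi_3u_{i_3}+\xi_4u_{i_4}>0,\qquad \xi_j\in\{\pm1\},$$
in which an unknown may be repeated. We use a strong and a weak notion of solution.

- A *priority list* is a sequence of distinct unknowns with the following property. Every inequality contains a listed unknown, and the earliest listed unknown that it contains appears there only with sign $+$.
- An *$(a,b)$-solution* is a real vector $u$ with two sets of unknowns $X\subseteq H$, where $|H|\le a$ and $|X|\le b$. The vector $u$ must vanish outside $H$ and satisfy every inequality that has no unknown in $X$.

We rely on the following theorem of Dinur *et al.* [DFKRS11], also stated as Theorem 1.5 in [DHK15].

**PCP theorem** *For every $0<\gamma<1$ there is a constant $q$ with the following property. From a Boolean formula of size $\ell$ one can compute in polynomial time a family $E$ of tests. Each test reads at most $q$ positions of a proof over an alphabet $\Sigma$ of size $\mathrm{poly}(1/\delta)$, where $\delta=2^{-(\log\ell)^{1-\gamma}}$. If the formula is satisfiable, some proof passes every test. Otherwise no proof passes more than a fraction $\delta$ of the tests.*

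We may assume that every test has an accepting answer, since otherwise the formula is visibly unsatisfiable. Write the accepting answers as binary strings of a common length $L-1\ge1$, where $L=O(\log\ell)$. The decoding by lists in the next proof is standard (see [ABSS97]).

**Proposition 2** *One can compute in polynomial time a system that has a priority list, and such that:*

1. *if the formula is satisfiable, some priority list has length at most $(q+2L)|E|$;*
2. *if it is unsatisfiable, and $B\ge1$ satisfies $B^q<1/(4\delta)$, there is no $(B|E|/4,\,|E|/2)$-solution.*

**Proof** Each test $e$ has *private* unknowns $h_0,\dots,h_L$, and a private unknown $u_\pi$ for each nonempty prefix $\pi$ of an accepting answer. For the empty prefix, $u_\pi$ stands for $h_L$. There is also a *label* unknown $u_{e,v,\sigma}$ for each test $e$, each position $v$ read by $e$, and each $\sigma\in\Sigma$.

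The inequalities of $e$ are
$$h_0+h_0+h_0+h_0>0,\qquad h_{i+1}-h_i-h_i-h_i>0\quad(0\le i<L),\tag{2}$$
$$u_{\pi'}+u_{\pi''}-u_\pi+h_0>0,\tag{3}$$
$$u_{e',v,\sigma}+u_{e',v,\sigma}-u_\pi+h_0>0.\tag{4}$$
In (3), $\pi$ is a proper prefix of an accepting answer, and $\pi',\pi''$ are its one-bit extensions that are also prefixes. If there is only one, it is repeated. In (4), $\pi$ is a complete accepting answer that gives the symbol $\sigma$ to position $v$, and $e'$ is any test that reads $v$.

Put all labels first. Follow them, for each test, by its nonempty prefixes from longest to shortest, and then by $h_L,\dots,h_0$. This is a priority list.

Suppose that a proof passes every test. Keep in this list only the $h_i$ and the labels and prefixes that agree with the proof. At most $(q+2L)|E|$ unknowns remain. Inequalities (2) are unaffected. In (3) and (4) the unknown $h_0$ is kept, and whenever $u_\pi$ is kept, an earlier unknown with sign $+$ is kept too. This proves item 1.

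For item 2, suppose that $(u,H,X)$ is such a solution. At least half of the tests have no private unknown in $X$. Call them *clean*.

For a clean test, (2) gives $h_L>3^Lh_0>0$. If $u_\pi>3^{j+1}h_0$ with $j\ge0$, then (3) gives an extension of value greater than $(3^{j+1}-1)h_0/2\ge3^jh_0$. So some complete accepting answer $\pi$ has $u_\pi>3h_0$. By (4), every label $u_{e',v,\sigma}$ that agrees with $\pi$ is positive or belongs to $X$. In both cases it belongs to $H$.

Let $A(v)$ be the set of symbols $\sigma$ such that $u_{e',v,\sigma}\in H$ for all tests $e'$ that read $v$. Every clean test accepts an answer drawn from these sets. Also,
$$\sum_{e\in E}\ \sum_{v\text{ read by }e}|A(v)|\le|H|\le B|E|/4 .$$
Hence at least $|E|/4$ tests are clean and have $|A(v)|\le B$ at all their positions. Choose the symbol at each position $v$ independently and uniformly in $A(v)$, or arbitrarily if $A(v)$ is empty. The expected fraction of tests passed is at least $B^{-q}/4>\delta$, a contradiction. □

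### 3.2 Writing inequalities as examples

An example will have four slots, each holding the name of an unknown and a sign. We want a rule that reads the sign in one slot to be useful for a single unknown. We also want it to be expensive for this rule to learn anything about the names in the other slots. Names are hidden in the cosets of a linear code, as in Ozarow and Wyner [OW84].

#### 3.2.1 Choice of codes

A distribution on $\{0,1\}^w$ is *$d$-wise uniform* if every set of at most $d$ coordinates is uniformly distributed. A set is $d$-wise uniform if the uniform distribution on it is. The next proof uses Wozencraft's idea of searching a small ensemble of codes (see Massey [Mas63]).

**Proposition 3** *Let $w$ be a sufficiently large multiple of 8, and let $1\le d\le w/400$. In time $2^{O(w)}$ one can find linear codes $C_0\subset C\subset\mathbb F_2^w$, of dimensions $w/8$ and $w/4$, such that $C_0$ is $4d$-wise uniform and*
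$$\sum_{c\in C\setminus\{0\}}2^{-|c|}\le\frac1{16}.\tag{5}$$

**Proof** Fix nested subspaces $W_0\subset W$ of these dimensions. Identify $\mathbb F_2^w$ with the field of $2^w$ elements, and let $A$ be the matrix of multiplication by a random nonzero element. These matrices and $0$ form a field, and so do their transposes. Thus for each $v\ne0$, both $Av$ and $(A^{-1})^{\mathsf T}v$ are uniform nonzero vectors.

Put $C_0=AW_0$ and $C=AW$. Then $C_0^\perp=(A^{-1})^{\mathsf T}W_0^\perp$. There are at most $2^{0.09w}$ vectors of weight at most $w/100$. So the expected number of nonzero words of $C_0^\perp$ of weight at most $4d$ is at most
$$2^{7w/8}\,2^{0.09w}/(2^w-1)=o(1).$$
When there is no such word, $C_0$ is $4d$-wise uniform.

The expectation of the sum in (5) is at most $2^{w/4}(3/2)^w/(2^w-1)=o(1)$. So some $A$ meets both requirements, and we can try them all. □

We also need uniformity to survive the deletion of a few words. The argument combines duality with hypercontractivity, as in Austrin and Håstad [AH11].

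**Proposition 4** *Let $Y\subseteq\{0,1\}^w$ be $4d$-wise uniform, and put $\eta=9^{-d}/4$. If $Y'\subseteq Y$ and $|Y'|<\eta|Y|$, then $Y\setminus Y'$ supports a $d$-wise uniform distribution.*

**Proof** Suppose not. By the separating hyperplane theorem, some polynomial $Q$ of degree at most $d$ has mean zero on the cube and is negative on $Y\setminus Y'$. The first four moments of $Q$ are the same on $Y$ as on the cube. Bonami's inequality (see O'Donnell [OD14, Chapter 9]) therefore gives, on $Y$,
$$\mathbb E Q^4\le9^d(\mathbb EQ^2)^2 .$$
By Hölder's inequality,
$$(\mathbb E|Q|)^2\ge(\mathbb EQ^2)^3/\mathbb EQ^4\ge9^{-d}\,\mathbb EQ^2 .$$
Since $\mathbb EQ=0$, the Cauchy–Schwarz inequality gives
$$\tfrac12\mathbb E|Q|=\mathbb E\max(Q,0)\le\big(\mathbb EQ^2\cdot\Pr[Q>0]\big)^{1/2}.$$
Hence $\Pr[Q>0]\ge\eta$, which contradicts $|Y'|<\eta|Y|$. □

#### 3.2.2 Calculation of the table

**Proposition 5** *Consider a system with $M$ unknowns that has a priority list, and an integer $d\ge1$. In time $\mathrm{poly}(M,2^d)$ one can compute an integer $m\ge1$ and a partial function $f$ of $O(d+\log M)$ variables such that:*

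1. *a priority list of length $\nu$ gives $\mathrm{dl}^+(f)\le4m\nu$;*
2. *with $S=\mathrm{sp}(f)$, the system has a $\big(64\cdot9^d\,S/m,\ \ 192\,(9/32)^d\,S/m\big)$-solution.*

**Proof** Take the least $w$ allowed by Proposition 3 with $w\ge8\log M$, and the corresponding codes. Give each unknown $u_i$ its own coset $Y_i$ of $C_0$ in $C$. The sets $Y_i$ and $C$ are $4d$-wise uniform. Put
$$m_0=2^w|C|^5,\qquad m=m_0|C_0| .$$

*The function.* The content of a slot is a triple $(y,\beta,z)$ with $y\in\bigcup_iY_i$, $\beta\in C^5$ and $z\in\{0,1\}^w$. Its *name* is the index $i$ with $y\in Y_i$, and its *sign* is $(-1)^{|z|}$.

View $(y,\beta)$ as a binary matrix with 6 rows and $w$ columns. For each position $k\le w$ and each $a\in\{0,1\}^6$, the slot has two variables
$$p_{k,a}=[\text{column $k$ equals }a],\qquad x_{k,a}=p_{k,a}\,z_k ,$$
where brackets denote an indicator. These variables determine the content. The four slots use $512w$ variables in all.

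Regard each inequality as an ordered quadruple of signed names, and add its cyclic shifts to the system. Let $f=+1$ when the four slots spell a quadruple of the system. Let $f=-1$ when they do so after all four signs are reversed. Leave $f$ undefined elsewhere. The two cases are disjoint because the system has a priority list.

*Proof of item 1.* Take the unknowns $u_i$ in the order of the priority list. For each of them, run through the four slots and all $(y,\beta)\in Y_i\times C^5$. If the columns of $(y,\beta)$ are $a_1,\dots,a_w$, write the $2^w$ rules
$$\Big(\prod_{k\in J}x_{k,a_k}\prod_{k\notin J}p_{k,a_k},\ (-1)^{|J|}\Big),\qquad J\subseteq\{1,\dots,w\},$$
by decreasing $|J|$. This makes $4m\nu$ rules.

On an example in the domain, the first satisfied rule belongs to the earliest listed unknown present in the example, and has $J=z$. It returns the sign of a slot that holds this unknown. This sign is the value of $f$.

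*Proof of item 2.* Let $P$ have the sign of $f$ and $S$ monomials. Discard the monomials that prescribe two different columns at the same position of a slot, since they vanish on the domain.

In each slot, a remaining monomial *touches* a set $I$ of positions and prescribes a column at each of them. It contains a variable $x_{k,a}$ at the positions of a subset $J\subseteq I$. Its factor in this slot equals
$$[(y,\beta)\text{ has the prescribed columns on }I]\cdot z^J .$$

**Step 1: a random restriction.** Independently for each slot $j$, choose a uniform $\beta_j\in C^5$ and a uniform subset $Z_j$ of the positions. Call a set of positions *good* if it meets the support of every nonzero word of $C$. By (5), all four sets $Z_j$ are good with probability at least $3/4$. A word of $C$ is determined by its restriction to a good set. In particular, a good set has at least $w/4>d$ elements.

We use two terms.

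- A monomial *marks* the word $y\in C$ in slot $j$ if $Z_j$ is good, its set $J$ in this slot equals $Z_j$, and $(y,\beta_j)$ has the prescribed columns.
- It *spoils* this word if, in addition, there is another slot $j'$ in which it touches more than $d$ positions and $\beta_{j'}$ agrees with its prescriptions.

If $J$ is good, the columns on $I\supseteq J$ determine both $y$ and $\beta$. So a monomial marks at most one word in slot $j$. It does so with probability at most $2^{-w}|C|^{-5}=1/m_0$.

The five rows of $\beta_{j'}$ are independent and $d$-wise uniform, and they are independent of the choices in slot $j$. So the monomial spoils a word in slot $j$ with probability at most $3\cdot32^{-d}/m_0$.

Apply Markov's inequality twice, each time with failure probability at most $1/4$. We can then fix the $\beta_j$ and the $Z_j$ so that all $Z_j$ are good and, summing over the four slots,
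$$\#\{\text{marked words}\}\le\frac{16S}{m_0},\qquad\#\{\text{spoiled words}\}\le\frac{48\cdot32^{-d}S}{m_0}.$$

**Step 2: the exceptional unknowns.** Let $H$ be the set of names $i$ such that, in some slot, at least $\eta|C_0|$ words of $Y_i$ are marked. Define $X$ in the same way with spoiled words. Then $X\subseteq H$, and
$$|H|\le64\cdot9^d\,S/m,\qquad|X|\le192\,(9/32)^d\,S/m .$$

For each slot $j$ and each $i\notin X$, Proposition 4 gives a $d$-wise uniform distribution $\mu_{j,i}$ on $Y_i$ that avoids the words spoiled in slot $j$. When $i\notin H$, we choose it to avoid all words marked in slot $j$.

**Step 3: averaging.** Take names $i_1,\dots,i_4\notin X$ and signs $\xi_1,\dots,\xi_4$. Fill the slots independently. In slot $j$, use $\beta_j$, draw $y$ from $\mu_{j,i_j}$, and draw $z$ uniformly among the subsets of $Z_j$ with $(-1)^{|z|}=\xi_j$. Then
$$\mathbb E\,z^J=[J\subseteq Z_j]\;2^{-|J|}\Big(1+\xi_j(-1)^{|J|}\,[J=Z_j]\Big).\tag{6}$$

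A monomial that disagrees with some $\beta_j$ has expectation zero. Every other monomial falls into one of three cases.

- *No slot $j$ has $J=Z_j$.* By (6), its expectation does not depend on the signs.
- *Some slot $j$ has $J=Z_j$, and more than $d$ positions are touched in another slot.* Any word that the monomial matches in slot $j$ is spoiled, so its expectation is zero.
- *Some slot $j$ has $J=Z_j$, and at most $d$ positions are touched in each other slot.* In the other slots $J\neq Z_{j'}$, because $|Z_{j'}|>d$. By (6) and $d$-wise uniformity, the factors of these slots have expectations that depend neither on names nor on signs. The expectation of the monomial is thus a function of $(i_j,\xi_j)$ alone. It is zero when $i_j\notin H$, since any word matched in slot $j$ is marked.

Summing over the monomials, we obtain functions $R,\alpha_1,\dots,\alpha_4$ such that
$$\mathbb E\,P=R(i_1,i_2,i_3,i_4)+\sum_{j=1}^4\xi_j\,\alpha_j(i_j),\qquad \alpha_j(i)=0\ \text{ for } i\notin H .$$

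**Step 4: the solution.** Take a quadruple of the system with no name in $X$. The expectation above is positive for its signs, and negative for the reversed signs. Subtracting cancels $R$ and gives
$$\sum_j\xi_j\,\alpha_j(i_j)>0 .$$
Put $u_i=\alpha_1(i)+\dots+\alpha_4(i)$ for $i\notin X$, and $u_i=0$ for $i\in X$. Adding the last inequality over the four cyclic shifts of the quadruple yields $\sum_j\xi_ju_{i_j}>0$. So $(u,H,X)$ is the required solution. □

### 3.3 Combining the two stages

**Proof of Theorem 2** Start from a formula of size $\ell$, which we may assume large. Apply the PCP theorem with $\gamma=\varepsilon/2$, and put
$$d=\Big\lfloor\frac{\log(1/\delta)}{6q}\Big\rfloor,\qquad B=32^d .$$
Then $B^q\le\delta^{-5/6}<1/(4\delta)$. Propositions 2 and 5 give, in polynomial time, an integer $m$ and a partial function $f$ of $t=O(\log\ell)$ variables. Put
$$K=4m(q+2L)|E| .$$

If the formula is satisfiable, then $\mathrm{dl}^+(f)\le K$.

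Suppose that it is unsatisfiable and that $\mathrm{sp}(f)\le2^dK$. Proposition 5 gives a solution with
$$|H|\le256\cdot18^d(q+2L)|E|,\qquad|X|\le768\,(9/16)^d(q+2L)|E| .$$
We have $L=O(\log\ell)$ and $d=\Theta((\log\ell)^{1-\varepsilon/2})$. So for large $\ell$ these bounds are at most $B|E|/4$ and $|E|/2$, which contradicts Proposition 2. Hence $\mathrm{sp}(f)\ge2^dK+1$.

Finally, apply Proposition 1 and put $s=2^{r+1}K$. In the satisfiable case, $\mathrm{dl}(g)\le2^rK+4^t\le s$. In the unsatisfiable case,
$$\mathrm{dc}(g)\ge2^r(2^dK+1)-1>2^{d-1}s .$$
Since $\log N=O(\log\ell)$, we have $d-1\ge(\log N)^{1-\varepsilon}$ for large $\ell$. □

## 4 Discussion

**Other measures of size.** Theorem 2 has a decision list on one side of the gap and arbitrary committees on the other. Unless $P=NP$, neither $\mathrm{dl}$ nor $\mathrm{dc}$ can therefore be approximated within $2^{(\log N)^{1-\varepsilon}}$ in polynomial time. Since a list becomes a committee with integer votes, the same holds when votes must be integers.

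Factors $O(\log N)$ are absorbed by changing $\varepsilon$, so two further measures are covered.

- The total number of literals, which is the other size used in [NG95]. A committee with $s$ distinct monomials has between $s-1$ and $ns$ literals.
- The total number of leaves of a forest whose real leaf values are added. Each leaf is a rule, and each rule is a tree with at most $n+1$ leaves.

**Learning.** Membership queries and the uniform distribution do not remove the obstacle.

**Proposition 6** *Fix $0<\varepsilon<1$. Unless $NP=RP$, no algorithm does the following in time $\mathrm{poly}(n,s,1/\theta)$. Given $s$, $\theta$ and membership queries to a decision list with at most $s$ rules on $n$ variables, it outputs with probability at least $2/3$ a committee with at most $2^{(\log s)^{1-\varepsilon}}s$ rules and error at most $\theta$ under the uniform distribution.*

**Proof** Take an instance of Theorem 2. We may assume $s\le N$, since $\mathrm{dl}(g)\le N$. Run the algorithm within its time bound with $\theta=1/(2N)$, answering queries from the table. Accept if its output has the promised size and agrees with the whole table. We accept with probability at least $2/3$ in the first case of Theorem 2, and never in the second. □

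**Limits.** The size of the gap comes from the PCP theorem. Suppose that theorem holds with constant $q$ and $\delta=\ell^{-\Omega(1)}$, as the sliding scale conjecture predicts (see [DHK15]). Then $d=\Omega(\log\ell)$ in §3.3, and the same proof gives a factor $N^c$ for some $c>0$. We do not prove a polynomial factor unconditionally. The polynomials bounding our reductions also have very large degree.

Our small committees use long monomials and large votes. The proofs therefore do not cover $k$-DC for fixed $k$, or the subclass $\mathrm{DC}_{\{-1,0,1\}}$ built by the IDC algorithm of [NG95]. We leave open the complexity of minimizing committees of that subclass from a complete table.
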